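# CONTINUITY VERSUS ROBUSTNESS: SHARP BIAS AND BREAKDOWN BOUNDS IN DISCRETE EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

Minimum Hellinger distance and related estimators combine efficiency with 50% breakdown, but they can jump as the data vary. We determine how much robustness is lost when jumps are forbidden. Estimators here are nonrandomized and take values in the closure of the model. Bias is measured in total variation and maximized over the true model point, and breakdown means that this maximum equals 1. Over $p$-parameter exponential families on finite sample spaces, the worst-case minimax bias of continuous estimators under $\varepsilon$-contamination is exactly $\min\{1,p\varepsilon/(1-\varepsilon)\}$. Without continuity the factor $p$ is absent. In Poisson regression on a finite, linearly dependent set of nonzero design points with unknown probabilities, the supremum of the breakdown points of continuous estimators is exactly $1/c$, where $c$ is the largest size of a minimal dependent subset. A hierarchical log-linear model admits continuous estimators with a positive breakdown point, uniformly in the table size, if and only if it is decomposable.

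*Key words and phrases.* Breakdown point, maximum bias, minimum disparity estimation, continuity, Poisson regression, decomposable model.

## 1. Introduction

Lindsay (1994) showed that minimum disparity estimators can be fully efficient and still have a breakdown point of at least $\frac12$. In his opening binomial example, the minimum Hellinger distance estimate resists contamination for a long time and then leaps to the end of the parameter space. He traced the leap to competing local minima, and his breakdown proof relies on always choosing the global one.

An estimate that can change substantially under an arbitrarily small change in the data is awkward to report, so it is natural to try to add continuity to his list of properties. We will see that this costs essentially nothing in the binomial example. With more parameters it can cost a great deal, whatever method of estimation is used.

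Let $\mathbf X$ be a finite or countable sample space, and let the model $M$ be a set of strictly positive densities on it. We use the total variation distance
$$\|d-m\|=\sum\,[m(x)-d(x)]_+=1-\sum\min\{d(x),m(x)\},$$
and we call the last sum the *overlap* of $d$ and $m$. Closure and continuity refer to this distance. An *estimator* is a map $T$ from the densities on $\mathbf X$ to the closure $\overline M$. A density $d$ is an $\varepsilon$-contamination of $m$ exactly when $d\ge(1-\varepsilon)m$ in every cell.

DEFINITION 1. The *maximum bias* and the *breakdown point* of $T$ are
$$B_T(\varepsilon)=\sup\{\|T(d)-m\|:\ m\in M,\ d\ge(1-\varepsilon)m\},\qquad \varepsilon^*(T)=\sup\{\varepsilon: B_T(\varepsilon)<1\}.$$

Thus breakdown means that the fitted and true densities can be made almost disjoint. Unlike Lindsay's strong breakdown point, this notion is uniform over the true density and allows arbitrary contamination. In Section 2 we check that his robust estimators still reach $\frac12$.

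EXAMPLE 1. Counts are observed at three doses, $-1$, $0$ and $1$, in proportions $\pi_1,\pi_2,\pi_3$. The model says that they are Poisson with log mean linear in the dose. Suppose that the actual means are $L$, $L^2$ and $L$, with $L$ very large. A line can fit any two doses, but not all three. Whatever $\pi$ may be, discarding at most a third of the data leaves a perfect fit.

Hellinger distance essentially fits the two most frequent doses, and it switches abruptly when their order changes. A continuous estimator must instead give up one dose before it takes on another. This can be arranged for each switch separately, but the three switches cannot be reconciled over the whole triangle of values of $\pi$. We will show that for some $\pi$ the estimator fits none of the doses that are present. Continuity therefore lowers the attainable breakdown point to $\frac13$.

Our findings are as follows. Section 4 treats $p$-parameter exponential families on finite sample spaces. Any estimator whose bias vanishes with $\varepsilon$ can be replaced by a continuous and efficient one at the cost of a factor $p$ in bias, up to an arbitrarily small slack. In the worst case this factor is exact. Section 5 finds the supremum of the breakdown points of continuous estimators in Poisson regression on a finite design. Section 6 classifies the hierarchical models for contingency tables. All the impossibility results come from one covering argument, given in Section 3, which assumes neither equivariance nor Fisher consistency.

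The robustness of minimum distance methods was developed by Simpson (1987) and Donoho and Liu (1988), among others. Recent work includes breakdown bounds for large classes of divergences [Roy, Sarkar, Ghosh and Basu (2023)], optimal variance–breakdown trade-offs within such a class [Roy, Basu, Ghosh and Basu (2026)] and maximum bias envelopes for categorical data [Welz (2024)]. These results concern specified families of estimators. General limits come from confusing two model points [He and Simpson (1993)] or from equivariance [Davies and Gather (2005)], and they do not distinguish continuous estimators from the others. The number $1/(p+1)$ is familiar from $M$-estimators of scatter [Maronna (1976)] and halfspace depth [Donoho and Gasko (1992)], where it again belongs to particular methods.

The instability of a high-breakdown regression estimator was pointed out by Hettmansperger and Sheather (1992). The work closest to ours is that of Ellis (2013), who uses topology to force singularities in plane fitting, directional location and other problems. In our finite models, maximum likelihood is continuous and fits every model point exactly, so the obstruction arises only from the demand for robustness. Chase, Moran and Yehudayoff (2023) apply a fixed point theorem to families of input distributions in their study of replicable learning. Iverson, Kamath, Mouzakis and Smith (2026) study a different stability requirement for robust estimation of a mean. We know of no earlier sharp bounds on bias or breakdown over all continuous estimators.

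## 2. Robustness when jumps are allowed

A disparity has the form $\rho(d,m)=\sum m\,G(d/m-1)$, with $G$ continuous and strictly convex on $[-1,\infty)$ and $G(0)=0$. As in Assumption 10 of Lindsay (1994), suppose that $G(\delta)/\delta\to0$ as $\delta\to\infty$. Cells with $m(x)=0$ then contribute zero. The function
$$g(r)=G(-1)-G(r-1)$$
is concave and strictly increasing, with $g(0)=0$ and $g(r)/r\to0$ as $r\to\infty$. The following adapts the affinity argument of Simpson (1987).

PROPOSITION 2. *Suppose that $d\ge(1-\varepsilon)m$ and $\rho(d,\hat m)\le\rho(d,m)$. Then the overlap $\omega$ of $m$ and $\hat m$ satisfies*
$$g(\omega)+\omega g(1/\omega)\ge g(1-\varepsilon)-g(\varepsilon).\tag{1}$$
*Hence, in every model, an estimator that minimizes $\rho$ globally has $\varepsilon^*\ge\frac12$.*

PROOF. Write $F(d,m)=\sum m\,g(d/m)=G(-1)-\rho(d,m)$, and write $d=(1-\varepsilon)m+\varepsilon h$ with $h$ a density. Subadditivity and monotonicity of $g$, together with Jensen's inequality, give
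$$g(1-\varepsilon)\le F(d,m)\le F(d,\hat m)\le F(m,\hat m)+g(\varepsilon).\tag{2}$$
The set $\{m>\hat m\}$ has $\hat m$-mass at most $\omega$, and its complement has $m$-mass at most $\omega$. Jensen's inequality on each set gives $F(m,\hat m)\le\omega g(1/\omega)+g(\omega)$, which proves (1). The left side of (1) tends to zero with $\omega$, and the right side is positive for $\varepsilon<\frac12$. □

Minimizing only to within $\alpha$ subtracts $\alpha$ from the right side of (1). For Hellinger distance, (2) gives $\sum\sqrt{m\hat m}\ge\sqrt{1-\varepsilon}-\sqrt\varepsilon$, so the bias also vanishes with $\varepsilon$.

A linear bias bound is provided by the fit that underlies the mixture index of Rudas, Clogg and Lindsay (1994).

PROPOSITION 3. *Let $\mathbf X$ be finite, and let $T(d)$ be a point $\hat m\in\overline M$ for which $d\ge w\hat m$ holds with the largest possible $w$. Then $B_T(\varepsilon)\le\varepsilon/(1-\varepsilon)$.*

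PROOF. Such a point exists by compactness. If $d\ge(1-\varepsilon)m$, then $w\ge1-\varepsilon$, so $d\ge(1-\varepsilon)\max\{m,\hat m\}$. Summing gives $1\ge(1-\varepsilon)(1+\|m-\hat m\|)$. □

## 3. A covering argument

We measure the jumps of $T$ at contaminated model points by
$$J_T(\varepsilon)=\sup\Big\{\limsup_{d'\to d}\|T(d')-T(d)\|:\ d\ge(1-\varepsilon)m\text{ for some }m\in M\Big\}.$$
This is zero when $T$ is continuous.

Let $W_1,\dots,W_K$ be disjoint subsets of $\mathbf X$. For a probability vector $\pi=(\pi_1,\dots,\pi_K)$, let $W_\pi$ be the union of those $W_j$ with $\pi_j>0$.

LEMMA 4. *Suppose that the following hold:*

(a) *$\min_j m(W_j)\le\eta/K$ for every $m\in M$.*

(b) *There are densities $d_\pi$, continuous in $\pi$, such that for each $\pi$ some $m_\pi\in M$ satisfies $d_\pi\ge(1-\varepsilon)m_\pi$ and $m_\pi(W_\pi)\ge b$.*

*Then for every estimator $T$ there is a $\pi$ such that*
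$$B_T(\varepsilon)\ge\|T(d_\pi)-m_\pi\|\ge b-\eta-KJ_T(\varepsilon).$$

PROOF. Let $F_j$ be the closure of $\{\pi:T(d_\pi)(W_j)\le\eta/K\}$. Condition (a) extends to $\overline M$, so the $F_j$ cover the simplex. We claim that some $\pi^*$ lies in $F_j$ for every $j$ with $\pi_j^*>0$. This is a known variant of the Knaster–Kuratowski–Mazurkiewicz lemma [see Freund (1986)], and we include its short proof.

Let $f_j(\pi)=\min\{1,\operatorname{dist}(\pi,F_j)\}$, with $f_j=1$ if $F_j$ is empty. Map $\pi$ to the Euclidean projection of $\pi-f(\pi)$ onto the simplex. By Brouwer's theorem this map has a fixed point $\pi^*$, and the projection inequality gives
$$\sum_j f_j(\pi^*)(\pi_j-\pi_j^*)\ge0\quad\text{for all }\pi.$$
Take for $\pi$ a vertex $j$ with $f_j(\pi^*)=0$. Then $\sum_j\pi_j^*f_j(\pi^*)\le0$, which proves the claim.

It follows that $T(d_{\pi^*})(W_j)\le\eta/K+J_T(\varepsilon)$ whenever $\pi_j^*>0$. Thus $T(d_{\pi^*})$ gives $W_{\pi^*}$ mass at most $\eta+KJ_T(\varepsilon)$, while $m_{\pi^*}$ gives it at least $b$. □

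COROLLARY 5. *Let $\mathbf X$ be finite, $D\subset\mathbf X$ and $\varepsilon_0<\varepsilon<1$. Suppose that $\min_{x\in D}m(x)\le\eta/|D|$ for all $m\in M$. Suppose also that every density $\pi$ supported in $D$ satisfies $\pi\ge(1-\varepsilon_0)\pi'$ for some $\pi'\in\overline M$. Then every continuous estimator has $B_T(\varepsilon)\ge1-\eta$.*

PROOF. Let the $W_j$ be the cells of $D$. Put $d_\pi=(1-\kappa)\pi+\kappa u$, where $\kappa=\varepsilon-\varepsilon_0$ and $u$ is uniform on $\mathbf X$. Then $d_\pi>(1-\varepsilon)\pi'$ in every cell, and the same is true with $\pi'$ replaced by any sufficiently close $m\in M$. Since $\pi'(W_\pi)=1$, Lemma 4 applies for every $b<1$. □

## 4. Exponential families: the factor $p$

In this section $\mathbf X$ is finite, and $M$ consists of the densities $m_\beta(x)\propto h(x)\exp\{\beta^tS(x)\}$, $\beta\in\mathbb R^p$, in a minimal parameterization with $p\ge1$.

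We use the standard fact that $m\mapsto\sum m(x)S(x)$ is a homeomorphism from $\overline M$ onto the convex hull of $S(\mathbf X)$, and that it takes $M$ onto the interior [Barndorff-Nielsen (1978)]. Consequently the maximum likelihood estimator $T_{\rm ML}$ is continuous, is the identity on $\overline M$, and maps positive densities into $M$.

### 4.1. Removing the jumps

We will average competing fits in the natural parameter. The next lemma bounds the cost of doing so, however many fits are involved.

LEMMA 6. *Suppose that $\|m_{\beta_i}-m_\beta\|\le R$ for each of finitely many $\beta_i$. Then $\|m_{\bar\beta}-m_\beta\|\le pR$ for every $\bar\beta$ in their convex hull.*

PROOF. Assume that $\bar\beta\ne\beta$. The ray from $\beta$ through $\bar\beta$ has a last point in the hull. That point lies in a supporting hyperplane, so by Carathéodory's theorem it is a convex combination of at most $p$ of the $\beta_i$. Call these $\beta_1,\dots,\beta_p$, allowing repetitions, and put $\beta_0=\beta$. Then $\bar\beta=\sum_{i=0}^p\lambda_i\beta_i$ for some probability vector $\lambda$.

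Now $m_{\bar\beta}$ is proportional to $\prod_i m_{\beta_i}^{\lambda_i}$, whose total mass is at most 1 by the arithmetic–geometric mean inequality. Hence $m_{\bar\beta}\ge\min_{0\le i\le p}m_{\beta_i}$, and so
$$[m_\beta-m_{\bar\beta}]_+\le\sum_{i=1}^p[m_\beta-m_{\beta_i}]_+ .$$
Summing over $x$ gives the result. □

THEOREM 7. *Let $T_0$ be any estimator with $B_{T_0}(\varepsilon)\to0$ as $\varepsilon\to0$. For every $\kappa>0$ there is a continuous estimator $T$, equal to $T_{\rm ML}$ on a neighborhood of $\overline M$, such that*
$$B_T(\varepsilon)\le p\,B_{T_0}(\varepsilon+\kappa)+\kappa\quad\text{for all }\varepsilon.$$

PROOF. Write $B_0=B_{T_0}$. Choose $0<\alpha<\min\{1,\kappa\}$ with $p[B_0(\alpha)+2\alpha]\le\kappa$. Let $u$ be uniform, and put $d^\alpha=(1-\alpha)d+\alpha u$. Then
$$\|d'-d\|\le\alpha/|\mathbf X|\quad\text{implies}\quad d^\alpha\ge(1-\alpha)d'.\tag{3}$$

Cover the simplex by finitely many open balls of radius $\alpha/|\mathbf X|$, with centers $d_i$, and let $\lambda_i(d)$ be a subordinate continuous partition of unity. Choose $\beta_i$ with $\|m_{\beta_i}-T_0(d_i^\alpha)\|\le\alpha$. If $\lambda_i(d)>0$ and $d\ge(1-\varepsilon)m$ with $m\in M$, then (3) gives $d_i^\alpha\ge(1-\varepsilon-\alpha)m$. Therefore
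$$\|m_{\beta_i}-m\|\le B_0(\varepsilon+\alpha)+\alpha.\tag{4}$$

Near the model we use maximum likelihood. Let $r(d)$ be the distance from $d$ to $\overline M$. For $r_0>0$ put
$$T_1(d)=T_{\rm ML}\big((1-t)d+tu\big),\qquad t=[r(d)-r_0]_+ .$$
This estimator is continuous and equals $T_{\rm ML}$ where $r\le r_0$. Where $r>r_0$ it has a finite natural parameter $\beta^{(1)}(d)$, which is continuous in $d$. By uniform continuity of $T_{\rm ML}$, we can choose $r_0<\alpha/(3|\mathbf X|)$ so that $\|T_1(d)-d\|\le\alpha$ whenever $r(d)\le3r_0$.

For such a $d$, pick $m'\in M$ within $\alpha/|\mathbf X|$ of it. If $d\ge(1-\varepsilon)m$, then $d^\alpha$ dominates both $(1-\alpha)m'$ and $(1-\varepsilon-\alpha)m$. Comparing $m'$ and $m$ with $T_0(d^\alpha)$ gives
$$\|T_1(d)-m\|\le B_0(\varepsilon+\alpha)+B_0(\alpha)+2\alpha.\tag{5}$$

Finally, let $\chi(d)\in[0,1]$ be continuous, equal to 1 where $r\le2r_0$ and to 0 where $r\ge3r_0$. Set $T=T_1$ where $r<2r_0$. Where $r>r_0$, let $T(d)$ have natural parameter
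$$\chi(d)\beta^{(1)}(d)+[1-\chi(d)]\sum_i\lambda_i(d)\beta_i .$$
The two definitions agree where both apply, so $T$ is continuous. The bias bound follows from (4), (5) and Lemma 6. □

Under the model, $T$ coincides with the maximum likelihood estimator except on an event of exponentially small probability, so it is fully efficient. When $p=1$, the theorem removes the jumps at an arbitrarily small cost in bias. This covers Hellinger distance in Lindsay's binomial example.

### 4.2. The factor cannot be reduced

Let $K=p+1$ and $\mathbf X=\{0,1,\dots,K\}$. For $\zeta>0$, let $M_\zeta$ consist of the positive densities satisfying
$$m(1)\,m(2)\cdots m(K)=\zeta^K m(0)^K.\tag{6}$$
Equivalently, $m(j)/m(0)=\zeta e^{\beta_j}$ with $\sum_j\beta_j=0$, so $M_\zeta$ is a $p$-parameter exponential family. It is a log-linear regression on the vertices of a simplex and a heavily weighted center point.

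THEOREM 8. *In $M_\zeta$, every estimator satisfies, for $0<\varepsilon<1$,*
$$B_T(\varepsilon)\ge\min\Big\{1,\frac{p\varepsilon}{1-\varepsilon}\Big\}-(p+1)\big[5\zeta+J_T(\varepsilon)\big].$$

PROOF. Since $B_T$ and $J_T$ are nondecreasing, we may assume that $\varepsilon\le1/K$. We may also assume that $\zeta<\varepsilon/2$, as otherwise the right side is negative.

Take $W_j=\{j\}$. By (6), condition (a) of Lemma 4 holds with $\eta=K\zeta$. Put $\gamma=K(\varepsilon-2\zeta)$ and
$$d_\pi(j)=\gamma\pi_j+\zeta\quad(1\le j\le K),\qquad d_\pi(0)=1-\gamma-K\zeta>0 .$$

At $d_\pi$ the left side of (6) is at least the right side. We can therefore obtain equality by lowering the smallest of $d_\pi(1),\dots,d_\pi(K)$ to a suitable positive value. The mass $\varepsilon'$ removed is less than $\gamma/K+\zeta<\varepsilon$. Normalizing gives $m_\pi\in M_\zeta$ with $d_\pi\ge(1-\varepsilon)m_\pi$ and
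$$m_\pi(W_\pi)\ge\frac{\gamma-\varepsilon'}{1-\varepsilon'}\ge\frac{\gamma-\varepsilon}{1-\varepsilon}\ge\frac{p\varepsilon}{1-\varepsilon}-4K\zeta .$$
Now apply Lemma 4. □

COROLLARY 9. *Let $M$ range over the exponential families with at most $p$ parameters on finite sample spaces. For $0<\varepsilon<1$,*
$$\sup_M\ \inf_{T\ \mathrm{continuous}}B_T(\varepsilon)=\min\Big\{1,\frac{p\varepsilon}{1-\varepsilon}\Big\},\qquad \sup_M\ \inf_{T}B_T(\varepsilon)=\min\Big\{1,\frac{\varepsilon}{1-\varepsilon}\Big\}.$$
*The first value is unchanged if $T$ must equal $T_{\rm ML}$ near the model.*

PROOF. Proposition 3 and Theorem 7 give the upper bounds. Theorem 8 with $\zeta\to0$ gives the first lower bound.

The second is the usual two-point bound. By monotonicity we may take $\varepsilon<\frac12$. Use $M_\zeta$ with $p=1$, and let $d=(1-2\varepsilon,\varepsilon,\varepsilon)$. Then $T(d)(j)\le\zeta$ for $j=1$ or $j=2$. For small $\zeta$, lower the other of these two cells until (6) holds, and normalize. The resulting $m$ satisfies $d\ge(1-\varepsilon)m$, and $m(j)\to\varepsilon/(1-\varepsilon)$ as $\zeta\to0$. □

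The two curves reach 1 at $\varepsilon=1/(p+1)$ and $\varepsilon=\frac12$, respectively.

REMARK A. Theorem 8 also says how large the jumps must be. If $\varepsilon\le1/(p+1)$ and $B_T(\varepsilon)\le C\varepsilon$ in $M_\zeta$, then
$$J_T(\varepsilon)\ge\frac{p-C}{p+1}\,\varepsilon-5\zeta.$$
For large $p$ and small $\zeta$, the jumps must be nearly as large as the contamination itself.

REMARK B. There is a finite-sample counterpart. Let $T_n$ be a function of the cell counts in a sample of size $n$, and suppose that changing one observation moves it by at most $s_n$. Extend $T_n$ to all densities by rounding each $nd(x)$ up or down, keeping the total $n$. The roundings of nearby densities differ in at most $|\mathbf X|$ observations, so the jumps are at most $|\mathbf X|s_n$.

The densities $d_\pi$ above are bounded away from zero, so rounding raises their contamination fraction by only $o(1)$. Hence, if $s_n\to0$, the maximum bias of $T_n$ in $M_\zeta$ at any fixed level above $\varepsilon$ is at least $\min\{1,p\varepsilon/(1-\varepsilon)\}-5(p+1)\zeta-o(1)$.

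## 5. Poisson regression

Corollary 9 concerns the worst family of a given dimension. We now obtain an exact answer for individual models of a standard kind.

Let $Z$ be a finite, linearly dependent set of nonzero vectors in $\mathbb R^p$. Let $P_a$ denote the Poisson density with mean $e^a$. On $\mathbf X=Z\times\{0,1,\dots\}$, the model is
$$m(z,y)=\mu(z)\,P_{\beta^tz}(y),$$
where $\beta\in\mathbb R^p$ and $\mu$ is any positive density on $Z$. A *circuit* is a minimal linearly dependent subset of $Z$. Let $c$ be the largest size of a circuit, so that $2\le c\le p+1$.

THEOREM 10. *In this model the following hold:*

(i) *Every continuous estimator has $B_T(\varepsilon)=1$ for all $\varepsilon>1/c$.*

(ii) *For each $\varepsilon<1/c$, some continuous estimator has $B_T(\varepsilon)<1$.*

*Thus the supremum of $\varepsilon^*(T)$ over continuous estimators is exactly $1/c$.*

PROOF. The construction for (ii) is given in the Appendix.

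For (i), take a circuit $z_1,\dots,z_c$, with relation $\sum_j\gamma_jz_j=0$ and $\gamma_1>0$. Given $0<\zeta<1$, choose numbers $a_j$ with $e^{a_j}\ge4/\zeta$. Take $a_1$ so large that
$$\sum_j\gamma_ja_j\ge(\log4)\sum_j|\gamma_j| .$$
The left side equals $\sum_j\gamma_j(a_j-\beta^tz_j)$ for every $\beta$. Hence every $\beta$ has $|a_j-\beta^tz_j|\ge\log4$ for some $j$.

Let $I_j=[e^{a_j}/2,\,2e^{a_j}]$ and $W_j=\{(z_j,y):y\in I_j\}$. Chebyshev's inequality gives $P_{a_j}(I_j)\ge1-\zeta$. It also gives $P_a(I_j)\le\zeta$ whenever $|a-a_j|\ge\log4$. Thus condition (a) of Lemma 4 holds with $K=c$ and $\eta=c\zeta$.

Any $c-1$ points of the circuit are linearly independent. So for each $i$ there is a $\beta_i$ with $\beta_i^tz_j=a_j$ for all $j\ne i$. Let $w_i\in M$ have coefficient $\beta_i$ and uniform $\mu$. Let $h_j$ be the density under which $z=z_j$ and $y$ has density $P_{a_j}$. For $0<\kappa\le\varepsilon-1/c$, put
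$$d_\pi=(1-\kappa)\sum_j\pi_jh_j+\frac\kappa c\sum_iw_i .$$

Given $\pi$, choose $i$ with $\pi_i\le1/c$. The function
$$(1-\kappa)\sum_{j\ne i}\pi_jh_j+\frac\kappa c\,w_i$$
is a multiple of a member $m_\pi$ of $M$. It lies below $d_\pi$, and its mass is at least $(1-\kappa)(1-1/c)\ge1-\varepsilon$. Its mass is also at most $1-\pi_i$, because $1/c\le1-\pi_i$. Therefore $m_\pi(W_\pi)\ge(1-\kappa)(1-\zeta)$.

Lemma 4 now gives $B_T(\varepsilon)\ge(1-\kappa)(1-\zeta)-c\zeta$. Let $\kappa$ and $\zeta$ tend to zero. □

For a polynomial with $p$ coefficients and at least $p+1$ distinct doses, $c=p+1$. Example 1 is the case $p=2$. For an additive $I\times J$ layout with $I,J\ge2$, the circuits are the cycles of the complete bipartite graph, so $c=2\min\{I,J\}$. A $2\times J$ layout thus has the value $\frac14$, however many parameters it has. In all these models, Proposition 2 gives the minimum disparity estimators a breakdown point of at least $\frac12$.

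## 6. Contingency tables

Let $\Gamma$ be a family of subsets of $\{1,\dots,k\}$, called generators, whose union contains all $k$ factors. On a $k$-way table, the hierarchical model consists of the positive densities of the form
$$m(x)=\prod_{C\in\Gamma}\theta_C(x_C).$$
A density of this form with nonnegative factors belongs to $\overline M$. To see this, add a small constant to each factor and normalize.

The model is *decomposable* if its maximal generators can be ordered $C_1,\dots,C_q$ so that, for $j>1$, the set $S_j=C_j\cap(C_1\cup\dots\cup C_{j-1})$ lies in a single earlier generator. We fix $\Gamma$ and let the numbers of levels vary.

THEOREM 11. (i) *If $\Gamma$ is decomposable with $q$ maximal generators, then on every table the continuous estimator $T_{\rm ML}$ has maximum bias at most $1-(1-\varepsilon)^q$.*

(ii) *If $\Gamma$ is not decomposable, then for all integers $N>Q\ge2$ there is a table, with at most $N$ levels per factor, on which every continuous estimator has*
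$$B_T(Q/N)\ge1-1/Q.$$

*Hence continuous estimators can keep the bias bounded away from 1, for some $\varepsilon>0$ and uniformly in the table size, if and only if $\Gamma$ is decomposable.*

PROOF. (i) Let $d\ge(1-\varepsilon)m$, and put $S_1=\varnothing$. In terms of marginal densities, the maximum likelihood estimate is $\hat m=\prod_j d_{C_j}/d_{S_j}$, and $m$ has the same expression in its own margins [Lauritzen (1996)]. The ratios $R_j=d_{S_j}/m_{S_j}$ satisfy $R_j\ge1-\varepsilon$ and $E_mR_j=1$. Therefore
$$\min\{1,\hat m/m\}\ge\prod_j\frac{1-\varepsilon}{R_j}.$$
By Jensen's inequality, the overlap of $m$ and $\hat m$ is at least
$$(1-\varepsilon)^q\exp\Big(-\sum_jE_m\log R_j\Big)\ge(1-\varepsilon)^q.$$

(ii) Join two factors by an edge if they share a generator. Then $\Gamma$ is decomposable exactly when this graph is chordal and every complete set of vertices lies in a generator [Beeri, Fagin, Maier and Yannakakis (1983)]. Take either a minimal complete set that lies in no generator, or a chordless cycle. Number its factors $1,\dots,s$. The maximal sets among the $C\cap\{1,\dots,s\}$ are then either

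- (I) all subsets of size $s-1$, with $s\ge3$; or
- (II) the edges of the cycle $1,2,\dots,s$, with $s\ge4$.

Give factors 1 and 2 the levels $\mathbb Z_N$, and give factors $3,\dots,s$ the levels $0,\dots,Q-1$. Give each remaining factor two levels. Write $a=(x_3,\dots,x_s)$. Let $\mathbf X_0$ be the set of cells where the remaining factors are at their first level and, in case (II), where also $x_3=\dots=x_s$.

On $\mathbf X_0$, define $f(a)\in\{0,\dots,Q-1\}$ to be $x_3+\dots+x_s$ modulo $Q$ in case (I), and $x_3$ in case (II). With differences taken modulo $N$, put
$$D=\{x\in\mathbf X_0:x_2-x_1=f(a)\},\qquad D^+=\{x\in\mathbf X_0:x_2-x_1\in\{0,\dots,Q-1\}\}.$$
We check the two hypotheses of Corollary 5.

First, the uniform densities on $D$ and $D^+$ have the same margin on every generator. Under both, the pairs $(x_1,a)$ and $(x_2,a)$ are uniform, and $x_2-x_1$ is uniform on $\{0,\dots,Q-1\}$ independently of $x_1$. In case (I), this last statement remains true given all but one coordinate of $a$. These facts account for all the generators.

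It follows that, for $m\in M$, the averages of $\log m$ over $D$ and over $D^+$ agree. The second average is at most $-\log|D^+|$, and $|D^+|=Q|D|$. Thus
$$\min_{x\in D} m(x)\le\frac1{Q|D|}.$$

Second, let $\pi$ be a density on $D$. For $b\in\mathbb Z_N$, write $[i]$ for the residue of $i-b$ in $\{0,\dots,N-1\}$. Call a cell of $D$ *cut* if $[x_1]+f(a)\ge N$. Each cell is cut for at most $Q-1$ values of $b$. We can therefore fix $b$ so that the cut cells have $\pi$-mass at most $(Q-1)/N$. Let $\pi'$ be $\pi$ conditioned on the uncut cells.

The uncut cells of $D$ are exactly the zeros in $\mathbf X_0$ of $\phi(x)=[x_2]-[x_1]-f(a)$. Consider the function that vanishes off $\mathbf X_0$ and on $\mathbf X_0$ equals
$$\pi\big(x_1,\,x_1+f(a),\,a\big)\exp\{-t\phi(x)^2\}.$$
Expanding the square writes it on $\mathbf X_0$ as a product of functions of $(x_1,x_2)$, of $(x_1,a)$ and of $(x_2,a)$. On $\mathbf X_0$, each of these can be written as a function of the factors in one generator. The indicator of $\mathbf X_0$ is also a product of functions of generators. So the normalized function belongs to $\overline M$. It converges to $\pi'$ as $t\to\infty$, and hence $\pi'\in\overline M$.

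Corollary 5 now applies with $\eta=1/Q$ and $\varepsilon_0=(Q-1)/N$. □

For three factors and $Q=2$, the sets $D$ and $D^+\setminus D$ form one of the long cycles known from Markov bases [Diaconis and Sturmfels (1998)].

REMARK C. The order $1/p$ of Section 4 also occurs in classical tables. For $k\ge3$, the model of no $k$-factor interaction on a $2^k$ table has $p=2^k-2$. It says that the product of $m$ over the even cells equals the product over the odd cells.

Take $D$ to be the even cells, so that $\min_Dm\le2^{-k}=1/(2|D|)$. Any density on $D$ with an empty even cell lies in $\overline M$: put a small mass $\zeta$ in all the other empty cells, and solve the model equation for the remaining one, whose mass is then at most $\zeta$. Deleting the smallest even cell therefore verifies Corollary 5 with $\varepsilon_0=1/|D|$.

Every continuous estimator thus has bias at least $\frac12$ for $\varepsilon>2/(p+2)$. By Corollary 9, bias below $\frac12$ is attainable for $\varepsilon<1/(2p+1)$.

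## 7. Concluding remarks

### 7.1. Computation

Many attractive ways of avoiding multiple minima produce continuous estimators. On a finite sample space, if a jointly continuous criterion always has a unique minimizer over $\overline M$, then that minimizer is continuous in the data. Likewise, any fixed number of the reweighting steps in Section 8.1 of Lindsay (1994), started from maximum likelihood with positive continuous weights, is continuous at positive densities. This gives $J_T(\varepsilon)=0$ for $\varepsilon<1$, which is all that our lower bounds use. Such procedures cannot have the model-free guarantee of Proposition 2.

### 7.2. Scope

The lower bounds depend on reporting a single fitted model. In the proof of Theorem 7, the mixture $\sum_i\lambda_i(d)m_{\beta_i}$ is continuous and satisfies the bound (4) without the factor $p$, but it generally lies outside $\overline M$. The bounds also concern the worst true density, and they do not assert failure at one prescribed in advance.

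We make no efficiency claim for the estimator in Theorem 10(ii). We have also not determined the exact minimax bias for an individual nondecomposable table.

## APPENDIX

**Proof of Theorem 10(ii).** We allot to each design point an amount of data that may be surprising in each tail, and then choose a coefficient that respects these allowances.

Fix $0<\kappa<\frac12$. For an index $v=(z,\sigma)$, with $z\in Z$ and $\sigma=\pm1$, define
$$E_{(z,+1)}(\beta)=\{(z,y):P_{\beta^tz}(Y\ge y)<\kappa\},\qquad E_{(z,-1)}(\beta)=\{(z,y):P_{\beta^tz}(Y\le y)<\kappa\}.$$
For fixed $\beta$ these sets are disjoint. Their union has mass at most $2\kappa$ under any model density with coefficient $\beta$.

Each $E_v(\beta)$ depends only on $\sigma\beta^tz$, and it shrinks as this quantity increases. By Fatou's lemma, $d(E_v(\beta))$ is lower semicontinuous in $\beta$. Hence the set
$$H_v(t)=\{\beta:d(E_v(\beta))\le t\}$$
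is empty, is all of $\mathbb R^p$, or is a closed halfspace $\{\beta:\sigma\beta^tz\ge b_v\}$.

*The allowances.* The following procedure adapts the covering algorithm of Bar-Yehuda and Even (1981). List, in a fixed order, all nonempty sets $F$ of at most $c$ indices. Start with every $t_v=0$. On reaching $F$, compute
$$\tau_F=\inf\Big\{\tau\ge0:\ \bigcap_{v\in F}H_v(t_v+\tau)\ne\varnothing\Big\}\le1,$$
and add $\tau_F$ to $t_v$ for each $v\in F$. Denote the final values by $t_v(d)$.

These values are continuous in $d$. Indeed, suppose that the current allowances for $d$ and $d'$ differ by at most $\Delta$. Then their values of $\tau_F$ differ by at most $\Delta+\|d-d'\|$, and there are only finitely many steps.

*Feasibility.* By construction, any $c$ or fewer of the sets $H_v(t_v(d)+\kappa)$ have a common point. We claim that all of them do.

Suppose not, and discard those equal to $\mathbb R^p$. Farkas' lemma gives numbers $\gamma_v\ge0$ with
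$$\sum_{v=(z,\sigma)}\gamma_v\,\sigma z=0,\qquad\sum_v\gamma_vb_v>0.$$
We may take $\gamma$ on an extreme ray of the cone of nonnegative solutions of the first equation. Its support is then a minimal dependent family of the vectors $\sigma z$. Such a family is either a pair $(z,+1),(z,-1)$ or a circuit of $Z$ with signs attached. It has at most $c$ members, and the corresponding halfspaces have no common point. This contradiction proves the claim.

*A continuous choice.* The set
$$\mathcal C(d)=\{\beta:\ d(E_v(\beta))<t_v(d)+2\kappa\text{ for all }v\}$$
is therefore nonempty, and it is convex. For fixed $\beta$, the set $\{d:\beta\in\mathcal C(d)\}$ is open, and these open sets cover the metric space of densities. As in Browder (1968), take a subordinate locally finite partition of unity and use it to average the corresponding values of $\beta$. This gives a continuous $\hat\beta(d)\in\mathcal C(d)$.

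With $d_Z$ denoting the marginal density of $z$, define the continuous estimator
$$T(d)(z,y)=d_Z(z)\,P_{\hat\beta(d)^tz}(y).$$

*The total allowance.* Let $d\ge(1-\varepsilon)m$, where $m$ has coefficient $\beta$ and margin $\mu$. Put $e_v=d(E_v(\beta))$, so that $\sum_ve_v\le\varepsilon+2\kappa$.

Consider a step with $\tau_F>0$. Just before it, some $v\in F$ has $e_v\ge t_v+\tau_F$, since otherwise $\beta$ would show that a smaller increment suffices. The step therefore raises $\sum_v\min\{t_v,e_v\}$ by at least $\tau_F$, and it raises $\sum_v[t_v-e_v]_+$ by at most $(c-1)\tau_F$. The first of these sums never exceeds $\sum_ve_v$. Hence
$$\sum_v[t_v(d)-e_v]_+\le(c-1)(\varepsilon+2\kappa).\tag{7}$$

*The bias.* The sets $E_v(\hat\beta)$ and $E_v(\beta)$ are nested, so
$$d\big(E_v(\hat\beta)\setminus E_v(\beta)\big)\le[t_v(d)-e_v]_++2\kappa .$$
Let $U$ be the set of cells that lie in no $E_v(\beta)$ and in no $E_v(\hat\beta)$. There are $2|Z|$ indices, and $m\le d/(1-\varepsilon)$. So (7) gives
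$$m(U)\ge b_\kappa:=1-2\kappa-\frac{(c-1)(\varepsilon+2\kappa)+4|Z|\kappa}{1-\varepsilon}.$$
Since $\varepsilon<1/c$, we can fix $\kappa$, depending only on $\varepsilon$ and $Z$, so that $b_\kappa>0$.

Let $(z,y)\in U$, and let $a\le a'$ be the two numbers $\beta^tz$ and $\hat\beta^tz$ in increasing order. Then $P_a(Y\ge y)\ge\kappa$ and $P_{a'}(Y\le y)\ge\kappa$. By the monotone likelihood ratio property, $\min\{P_a,P_{a'}\}$ equals $P_{a'}$ on an initial segment of the nonnegative integers and equals $P_a$ on the rest. Either the segment contains $\{Y\le y\}$ or the rest contains $\{Y\ge y\}$. In both cases the two Poisson densities have overlap at least $\kappa$.

The design points that carry a cell of $U$ have $\mu$-mass at least $m(U)$, and $d_Z\ge(1-\varepsilon)\mu$. Hence the overlap of $T(d)$ and $m$ is at least $(1-\varepsilon)\kappa b_\kappa$. This bound does not depend on $m$ or $d$, so
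$$B_T(\varepsilon)\le1-(1-\varepsilon)\kappa b_\kappa<1.\qquad\square$$
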